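# Limiting distributions of edge-count statistics on K-MSTs and nearest neighbor graphs for all K = o(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-count two-sample tests are usually run on the $K$-MST or the $K$-nearest neighbor graph of the $N$ pooled observations, and a larger $K$ often gives more power. Limit theorems for the generalized edge-count test impose conditions on the degrees of the graph, and for large $K$ it has been open whether these two graphs satisfy them. We prove that, for arbitrary fixed densities in any fixed dimension $d\ge2$, the statistic has its $\chi^2_2$ limit on both graphs for every $K=o(N)$. The limit fails when $K/N\to\kappa\in(0,1/2)$. These results hold for strictly convex norms and on compact Riemannian manifolds. The main steps are to show that the maximum degree is of order $K$ and that the variance of the degrees is at least of order $K$. In normed spaces of growing dimension, with strict kissing number $\tau$, the weighted edge-count statistic is asymptotically normal for all data sets with distinct distances if $K\tau=o(N)$. For $1\ll K\ll N$ this condition is also necessary.

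## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from distributions $F_X$ and $F_Y$ on a metric space $(\mathcal X,\rho)$, and consider testing $F_X=F_Y$. A graph-based test joins nearby observations of the pooled sample and asks how often an edge stays within one sample. The idea is due to Friedman and Rafsky (1979). Such tests need only distances, and their $p$-values can be read from a standard limiting distribution. This paper determines how dense the two standard graphs can be before that distribution stops being correct.

### 1.1 The graphs and the test statistics

Let $N=m+n$, and suppose that all interpoint distances are distinct. The $K$-nearest neighbor graph ($K$-NNG) joins two points if one is among the $K$ nearest neighbors of the other. The $K$-MST is the union of $K$ forests, where the $k$th is the minimum spanning forest of the complete graph with the earlier forests deleted. Both graphs are simple and undirected.

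For a graph $G$ on the pooled sample, let $|G|$ be the number of edges and $|G_i|$ the degree of node $i$. Put
$$\tilde d_i=|G_i|-2|G|/N,\qquad V_G=\sum_{i=1}^N\tilde d_i^{\,2}.$$
Let $R_1$ and $R_2$ count the edges within the first and the second sample. The permutation null distribution $\mathsf P_{\rm P}$ holds the graph fixed and chooses the $m$ nodes of the first sample uniformly. Standardizing
$$R_1+R_2,\qquad R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\qquad R_1-R_2$$
under $\mathsf P_{\rm P}$ gives $Z_o$, $Z_w$ and $Z_{\rm diff}$. Four tests are in common use:

1. the original edge-count test (OET), based on $Z_o$ (Friedman and Rafsky, 1979);
2. the generalized test (GET), based on $S=Z_w^2+Z_{\rm diff}^2$ (Chen and Friedman, 2017);
3. the weighted test (WET), based on $Z_w$ (Chen, Chen and Su, 2018);
4. the max-type test (MET), based on $\max\{Z_w,|Z_{\rm diff}|\}$ (Chu and Chen, 2019).

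### 1.2 What existing theorems leave open

Zhu and Chen (2024) showed by simulation that dense graphs can be much more powerful than sparse ones. They also gave conditions on a graph under which $S$ has a $\chi_2^2$ limit. In their Remark 3 they argue that, in fixed dimension, the conditions hold for the $K$-MST and the $K$-NNG when $K\asymp N^\beta$ with $\beta<1/2$. They leave larger $K$ and growing dimension as open problems about the degree distribution.

Even for $\beta<1/2$, their argument uses two facts that are not proved there. One is that the $K$-MST has maximum degree $O(K)$. The known bound for the first tree (Robins and Salowe, 1994) does not apply to the later trees, because these are built after edges have been deleted. The other is a lower bound on $V_G$. Since $Z_{\rm diff}$ is a linear statistic with coefficients $\tilde d_i$, one needs $\max_i\tilde d_i^{\,2}=o(V_G)$, so the graph must not be too close to regular.

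**Table 1.** Null limit theorems for the two graphs in fixed dimension.

| Work | Test and null distribution | Graph | Range |
|---|---|---|---|
| Friedman and Rafsky (1979) | OET, permutation | MST | $K=1$ |
| Schilling (1986), Henze (1988) | OET | directed $K$-NNG | $K$ fixed |
| Zhu and Chen (2024) | GET, permutation | both | $K\asymp N^\beta$, $\beta<1/2$, given the two facts above |
| Kanekar (2025) | OET, independent labels | directed $K$-NNG | $K=o(N)$ |
| Athreya et al. (2026) | OET, independent labels | $K$-NNG | $K=o(N)$; any $K$ for unbalanced samples |
| This paper | all four, permutation | both | $K=o(N)$ |

The results of Kanekar and of Athreya et al. do not meet the second difficulty. With independent labels the variance involves the uncentered degrees, so no bound on $V_G$ is needed.

### 1.3 Our contribution

We settle the problem in every fixed dimension $d\ge2$, for strictly convex norms and for compact Riemannian manifolds. For arbitrary fixed densities, all four statistics have their nominal limits on both graphs whenever $K=o(N)$. No smoothness, moment or support condition is needed, and no condition on the graph remains to be checked. The $\chi_2^2$ limit fails when $K/N\to\kappa\in(0,1/2)$.

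Two new results on degrees lie behind this. The first is a deterministic bound on the maximum degree of the $K$-MST in any metric space. The second, which is the main difficulty, is that $V_G$ is at least of order $NK$. Whether a pair belongs to the $K$-MST depends on $K$ interacting spanning trees, so we cannot compute the degrees. We show instead that no nearly regular graph could react to extra observations in the way these two graphs must.

For growing dimension we find the exact range in which WET is valid for all data sets, when $1\ll K\ll N$. We do not prove a $\chi_2^2$ limit for GET in growing dimension.

Section 2 states the theorems and Section 3 discusses their conditions. Sections 4–6 contain the proofs.

## 2. Asymptotic distributions on the K-MST and the K-NNG

As in Zhu and Chen (2024), the *usual limit regime* is $N\to\infty$ with $m/N\to p\in(0,1)$. The integer $K\ge1$ may depend on $N$, and $G$ is either the $K$-MST or the $K$-NNG. We use two conditions.

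**A.1** The space $\mathcal X$ is $\mathbb R^d$ with a strictly convex norm, or a compact connected $d$-dimensional Riemannian manifold without boundary, with its geodesic distance. The space is fixed and $d\ge2$.

**A.2** The distributions $F_X$ and $F_Y$ are fixed and give probability zero to every sphere $\{y:\rho(x,y)=r\}$, $r\ge0$. At least one of them is not singular with respect to the volume measure.

Any two distributions with densities satisfy A.2. They need not be equal.

### 2.1 Generalized edge-count test

**Theorem 1.** *Assume A.1, A.2 and the usual limit regime.*

*(i) If $K=o(N)$, the permutation null distribution of $(Z_w,Z_{\rm diff})$ converges weakly to $N(0,I_2)$, in probability. In particular,*
$$\sup_{t\ge0}\big|\mathsf P_{\rm P}(S\ge t)-e^{-t/2}\big|\to0\quad\text{in probability}.$$

*(ii) If $K/N\to\kappa\in(0,1/2)$, there is $t>0$ such that $\mathsf P_{\rm P}(Z_w^2\ge t)\ge2e^{-t/2}$ with probability tending to one.*

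*Hence, among sequences with $\limsup K/N<1/2$, the $\chi_2^2$ limit holds if and only if $K=o(N)$.*

Part (i) also gives the limits for WET and MET. It covers OET because $Z_o=c_1Z_w+c_2Z_{\rm diff}$, where $c_1^2+c_2^2=1$ and the coefficients do not depend on the labeling. When $F_X=F_Y$, the sizes of all four tests therefore tend to their nominal levels.

### 2.2 Degrees

Call a set $Y$ *spread around* a point $x\notin Y$ if
$$\rho(y,y')>\max\{\rho(x,y),\rho(x,y')\}\qquad\text{for all distinct }y,y'\in Y.$$
Let $\tau=\tau(\mathcal X)$ be the supremum of the sizes of such sets. It is finite under A.1. In a normed space it equals the strict kissing number, which is the largest number of unit vectors at mutual distances greater than one (Lemma 5).

**Theorem 2.** *In any metric space, the $K$-MST and the $K$-NNG of a finite set with distinct distances have maximum degree at most $(4K-3)\tau$.*

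For $K=1$ in a normed space this is the bound of Robins and Salowe (1994). Bounds of this order for the $K$-NNG are classical; see Miller et al. (1997).

**Theorem 3.** *Assume A.1, A.2, the usual limit regime and $K=o(N)$. Then there is $c>0$ such that, for all large $N$,*
$$\mathsf P(V_G<cNK)\le4e^{-cN/K}.$$

### 2.3 Weighted edge-count test in growing dimension

**Theorem 4.** *Let $\mathcal X_N$ be finite-dimensional normed spaces with strict kissing numbers $\tau_N$, and consider the usual limit regime.*

*(i) If $K\tau_N=o(N)$, then $Z_w\xrightarrow{\mathcal D}N(0,1)$ under $\mathsf P_{\rm P}$ for every sequence of $N$-point sets in $\mathcal X_N$ with distinct distances.*

*(ii) If $K\to\infty$, $K=o(N)$ and $\liminf K\tau_N/N>0$, there is such a sequence of point sets, and a $t>0$, for which $\mathsf P_{\rm P}(Z_w^2\ge t)\ge2e^{-t/2}$ for all large $N$. The nominal limits of both WET and GET then fail.*

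For Euclidean space $\log\tau\asymp d$. So when $K\asymp N^\beta$ with $0<\beta<1$, validity for all data sets is lost at a dimension of order $\log N$.

## 3. Discussion of the conditions

### 3.1 Relation to the conditions of Zhu and Chen

Theorems 2 and 3 show that Conditions C.1 and C.2 of Zhu and Chen (2024) hold with high probability for all $K=o(N)$. Indeed, suppose the maximum degree is $O(K)$. Then $\sum_i|G_i|^2=O(NK^2)$, and there are $O(NK^3)$ four-cycles. Also $\sum_i|\tilde d_i|^3=O(KV_G)$, and the sum of $\tilde d_j\tilde d_k$ over paths $j\,i\,k$ is $O(K^2V_G)$. With $|G|\asymp NK$ and $V_G\ge cNK$, each of these has the order that they require. Section 6 gives a direct proof of the limit, which also yields the converse and Theorem 4.

Zhu and Chen observed that, for $2500$ planar Gaussian points, the $\chi_2^2$ approximation on the $K$-MST begins to deteriorate near $K=N^{0.55}$. By Theorem 1 this is a finite-sample effect.

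### 3.2 Why the degrees must fluctuate

Theorem 3 needs both randomness and dimension. The $K$-NNG of well-separated clumps of $K+1$ points is regular. On the line the MST is a path, so $V_G<2$ and $Z_{\rm diff}$ takes only three values.

The idea of the proof is as follows. Suppose that the degrees are constant up to $o(\sqrt K)$. The graph is then locally close to one that joins all pairs within a common distance, which we call one. Adding about $\sqrt K$ points near a location $u$ changes the law of the data contiguously, so the graph stays nearly regular. Each old point within distance one of $u$ gains edges and must lose as many, while the other points lose almost none.

An edge $xy$ can therefore be removed only by additions in the intersection of the unit balls around $x$ and $y$. We show that this forces some such intersections to fill half of a unit ball. Under A.1 they fill less than half.

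Contiguous perturbation is a known way to bound fluctuations from below; see Chatterjee (2019). For bounded $K$ we use a shielding configuration, in the spirit of Kesten and Lee (1996).

## 4. Structure of the graphs and proof of Theorem 2

All point sets in this section are finite and have distinct distances. We write $G(T)$ for the graph on a set $T$, and $d_x(T)$ for the degree of $x$ in it.

We build the $K$ forests together by Kruskal's algorithm, as in Janson and Sorkin (2022). Let $\mathcal P_0$ be the partition of $T$ with one class, and let $\mathcal P_1,\dots,\mathcal P_K$ start as partitions into singletons. Process each pair $xy$ at time $\rho(x,y)$.

- If $x$ and $y$ lie in one class of $\mathcal P_K$, the pair is *rejected*.
- Otherwise its *level* is the least $k$ such that $x$ and $y$ lie in different classes of $\mathcal P_k$. The pair enters the $k$th forest, and these two classes merge.

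At all times $\mathcal P_k$ refines $\mathcal P_{k-1}$. The $K$-MST consists of the pairs that are not rejected. We call a class of $\mathcal P_K$ a *cluster*.

**Lemma 5.** *In a normed space, $\tau$ is the strict kissing number. Under A.1, $\tau<\infty$.*

*Proof.* Let $y,y'$ be spread around $x$, with $r=\rho(x,y)\le\rho(x,y')$. Let $y''$ lie at distance $r$ from $x$ on a shortest path to $y'$; in a normed space use the segment. Then
$$\rho(y,y'')\ge\rho(y,y')-\rho(x,y')+r>r.$$
In a normed space, the unit vectors pointing from $x$ to $y$ and to $y'$ are therefore more than one apart. Conversely, such unit vectors are spread around the origin. In finite dimension their number is bounded by compactness.

On a compact manifold, choose $r_0$ so that normal coordinates are 2-bi-Lipschitz on all balls of radius $r_0$. The points of a spread set within distance $r_0$ of $x$ have directions at least $1/2$ apart, and the other points are $r_0$-separated. Both groups have bounded size. ∎

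**Lemma 6.** *(a) The $K$-NNG is a subgraph of the $K$-MST. Both graphs can be oriented with out-degrees at most $K$. On $N>K$ points, $KN/2\le|G|\le KN$.*

*(b) Let $T\subset T'$. Points that share a class of $\mathcal P_k$ at some time in the run on $T$ also do so at that time in the run on $T'$. For both graphs, an edge of $G(T')$ with both ends in $T$ is an edge of $G(T)$.*

*(c) Adding a point $x$ to $T$ deletes at most $d_x(T\cup\{x\})$ edges.*

*Proof.* (a) For $l\le K$, induction on $l$ shows that $x$ is a singleton of $\mathcal P_l$ when its $l$th shortest pair is processed. That pair therefore has level at most $l$. Orient each forest toward roots, and orient the $K$-NNG from a point toward its nearest neighbors. All degrees are at least $K$, which gives the lower bound on $|G|$.

(b) Processing $xy$ has the following effect: for each $k$, the classes of $x$ and $y$ in $\mathcal P_k$ are united if $x$ and $y$ previously shared a class of $\mathcal P_{k-1}$. This rule is monotone in the partitions, and additional pairs can only make them coarser. Hence a pair rejected in $T$ is rejected in $T'$. The statement for the $K$-NNG is immediate.

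(c) The $K$-MST has $\sum_{k=1}^K(|T|-|\mathcal P_k|)$ edges, where $|\mathcal P_k|$ is the final number of classes. By (b), this number does not decrease when $x$ is added. In the $K$-NNG, a point drops a neighbor only if it takes $x$ instead. ∎

**Proof of Theorem 2.** By Lemma 6(a) it suffices to treat the $K$-MST. We prove the following stronger statement:
$$\text{every set of $L$ neighbors of $x$ has a subset of size at least $L/(4K-3)$ that is spread around $x$.}\tag{1}$$

Order the neighbors $y_1,\dots,y_L$ by increasing distance $r_i=\rho(x,y_i)$, and let $\ell_i\le K$ be the level of $xy_i$. Call a pair $i<j$ *close* if $\rho(y_i,y_j)<r_j$. A subset without close pairs is spread around $x$.

The set $\{x,y_1,\dots,y_L\}$ spans at most $KL$ edges of the $K$ forests, and $L$ of them meet $x$. So at most $(K-1)L$ close pairs are edges.

Now fix $i$, and let $j_1<\dots<j_s$ be the indices $j>i$ for which $y_iy_j$ is close and rejected. Put $j_0=i$. Just before time $r_{j_t}$, the points $y_{j_0},\dots,y_{j_t}$ lie in one cluster. At that time $x$ already shares a class with $y_{j_{t-1}}$ at level $\ell_{j_{t-1}}$, so it also shares one with $y_{j_t}$. Thus $\ell_{j_t}>\ell_{j_{t-1}}$, and $s\le K-1$.

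In total there are at most $2(K-1)L$ close pairs, so the graph of close pairs has average degree at most $4K-4$. By Turán's theorem it has an independent set of size at least $L/(4K-3)$. ∎

**Lemma 7.** *(a) A subset $\Gamma\subset T$ with more than $8K\tau$ points and diameter at most $s$ lies in one cluster by time $s$.*

*(b) Suppose that $\Gamma$ lies in one cluster by time $s$, and that $K$ points of $\Gamma$ have distances from $y\in T$ in $(s,t)$. Then $y$ belongs to that cluster before time $t$.*

*Proof.* (a) By Lemma 6(b) we may run the algorithm on $\Gamma$ alone. At the end, any two points in different clusters are adjacent. If there were at least two clusters, a point of the smallest would have degree at least $|\Gamma|/2>4K\tau$, contrary to Theorem 2.

(b) By induction on $k$, after the $k$th of these pairs $y$ shares a class of $\mathcal P_k$ with $\Gamma$. ∎

In particular, the $K$ forests are spanning trees when $N>8K\tau$.

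The next lemma replaces the missing local description of the $K$-MST. Let $A\subset T$, and let $xy$ be an edge of $G(T)$ with both ends in $A$. We say that $x$ *owns* $xy$ relative to $A$ if fewer than $\sqrt K$ points $z\in A\setminus\{x\}$ satisfy $\rho(x,z)<\rho(x,y)$ and are not adjacent to $x$.

**Lemma 8.** *For $K\ge2$, at most $\sqrt K\,|A|$ edges with both ends in $A$ have no owner.*

*Proof.* In the $K$-NNG a point owns the edges to its $K$ nearest neighbors, so every edge has an owner.

For the $K$-MST, call a class *large* if it contains at least $\sqrt K$ points of $A$. If $x$ does not own $xy$, then at least $\sqrt K$ pairs $xz$ with $z\in A$ were rejected earlier. So the cluster of $x$ is large when $xy$ is processed. An edge of level $k$ without an owner therefore merges two large classes of $\mathcal P_k$.

The number of large classes of $\mathcal P_k$ starts at zero. It increases only when two small classes merge into a large one. The classes formed in this way are disjoint, so this happens at most $|A|/\sqrt K$ times. Hence $\mathcal P_k$ has at most $|A|/\sqrt K$ mergers of two large classes. Summing over $k\le K$ proves the lemma. ∎

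## 5. Proof of Theorem 3

### 5.1 Reduction to a Poisson process near one point

Let $D=2\mathsf E|G|/N\in[K,2K]$, and put
$$\Psi(T)=\sum_{x\in T}|d_x(T)-D|.$$
By Theorem 2 and Lemma 6, adding or deleting one point changes $\Psi$ and $|G|$ by $O(K)$. We shall prove that, for the pooled sample,
$$\liminf_{N\to\infty}\frac{\mathsf E\Psi}{N\sqrt K}>0.\tag{2}$$

This suffices. Suppose $\mathsf E\Psi\ge3c_0N\sqrt K$. By the bounded differences inequality (McDiarmid, 1989), both $\Psi$ and $2|G|$ are within $c_0N\sqrt K$ of their means, except with probability at most $4e^{-cN/K}$. In that case
$$\sqrt{NV_G}\ \ge\ \sum_i|\tilde d_i|\ \ge\ \Psi-\big|2|G|-ND\big|\ \ge\ c_0N\sqrt K.$$

Suppose now that (2) fails. Pass to a subsequence on which $\mathsf E\Psi=o(N\sqrt K)$ and on which either $K$ is constant or $K\to\infty$.

Let $\mu_N=(mF_X+nF_Y)/N$. It converges in total variation to $\mu=pF_X+(1-p)F_Y$. Replacing the two sample sizes by independent Poisson variables with means $m$ and $n$ gives a Poisson process $\Pi$ with intensity $N\mu_N$. This changes $\mathsf E\Psi$ by $O(K\sqrt N)=o(N\sqrt K)$. Hence the measure
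$$\nu_N(U)=|\mu_N-\mu|(U)+\frac1{N\sqrt K}\,\mathsf E\sum_{x\in\Pi\cap U}|d_x(\Pi)-D|$$
has total mass $o(1)$.

Write $B(z,r)$ for a closed ball and put $s_N=(K/N)^{1/d}$, so that $s_N\to0$. By Fubini's theorem, for each fixed $R'$,
$$\int s_N^{-d}\,\nu_N\big(B(z,R's_N)\big)\,\mathrm{vol}(dz)\to0.$$
After passing to a further subsequence, the integrand tends to zero for almost every $z$ and all $R'$.

Let $f$ be the density of the absolutely continuous part of $\mu$. By A.2 and the Lebesgue differentiation theorem, we can choose such a point $z$ with $f(z)>0$ and
$$\big|\mu-f(z)\,\mathrm{vol}\big|\big(B(z,r)\big)=o(r^d)\qquad(r\to0).$$

Define $r_N\asymp s_N$ by $Nf(z)\,\mathrm{vol}(B(z,r_N))=D$. From now on we measure all distances in units of $r_N$. We use linear or normal coordinates centered at $z$, in the same units, and write $B_{R'}$ for the ball of radius $R'$ around the origin. Let $\|\cdot\|$ be the given norm, or the Euclidean norm in the case of a manifold. Let $\lambda$ be Lebesgue measure, scaled so that the unit ball has measure one.

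On each fixed $B_{R'}$ we then have $\rho(x,y)-\|x-y\|\to0$ uniformly, and
$$N\mu_N/D\to\lambda\ \text{ in total variation},\qquad \mathsf E\sum_{x\in\Pi\cap B_{R'}}|d_x(\Pi)-D|=o(K^{3/2}).\tag{3}$$
We show that (3) is impossible.

### 5.2 The case of constant K

Let $\eta=1/20$. Consider the event that $\Pi\cap B_4$ consists of

- one point $x\in B_\eta$, and
- a set $\Gamma\subset B_{1+\eta}\setminus B_1$ that has more than $8K\tau$ points within distance $2\eta$ of every point of the unit sphere.

By the first part of (3), its probability is bounded away from zero.

On this event, Lemma 7(a) applies to $\Gamma\cap B(v,4\eta)$ for each $v$ on the unit sphere. These sets cover $\Gamma$, they overlap for nearby $v$, and the sphere is connected because $d\ge2$. So $\Gamma$ lies in one cluster by time $1/2$. By Lemma 7(b), $x$ belongs to this cluster once its $K$ shortest pairs have been processed.

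Now take $y\in\Pi\setminus B_4$, and let $v$ be the point where a shortest path from the origin to $y$ crosses the unit sphere. The points of $\Gamma\cap B(v,2\eta)$ have distances from $y$ in $(1/2,\rho(x,y))$. Thus $y$ joins the cluster before the pair $xy$ is processed, and $xy$ is rejected.

It follows that $x$ has degree exactly $K$ in the $K$-MST, and hence also in the $K$-NNG. The nearest neighbor of $x$ has $K$ other points closer to it than $x$, so its degree is at least $K+1$. The sum in (3) is therefore at least one on this event, which contradicts (3).

### 5.3 Adding points when K tends to infinity

For the rest of the section, $K\to\infty$.

**Choice of constants.** Let $v$ be a unit vector. A chord of the unit ball parallel to $v$ has length $l\le2$, and by strict convexity $l=2$ only for the central chord. Its intersection with its translate by $tv$ has length $(l-t)_+$. For $t\ge1$ and $0<l<2$, this is less than $l/2$. Since $d\ge2$, integrating over the chords shows that two unit balls with centers at distance at least one overlap in measure less than $1/2$.

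By continuity and compactness there are $h\in(0,1/4)$ and $\gamma\in(0,1/2)$ such that
$$\lambda\{u:\|u-x\|\le1,\ \|u-y\|\le1+h\}\le\tfrac12-\gamma\qquad\text{whenever }\|x-y\|\ge1-2h.\tag{4}$$

Put $\varepsilon=h\gamma/(100\tau)$, and choose $R>1$ with $1-\{(R-1)/(R+1)\}^d<\varepsilon$. Partition $B_R$ into Borel sets $U_1,\dots,U_J$ of norm diameter at most $h$, and set
$$w_j(x)=\lambda\{u\in U_j:\|u-x\|\le1\},\qquad w(x)=\sum_{j=1}^Jw_j(x).$$
Then $w=1$ on $B_{R-1}$ and $w=0$ outside $B_{R+1}$. One more constant $\theta$, which will be large, is fixed in Section 5.4.

**The perturbed processes.** Put $\delta=\theta/\sqrt K$ and $M=\delta D$, so that $M\ge\theta\sqrt K$. Let $\Pi_1,\dots,\Pi_J$ be independent Poisson processes, independent of $\Pi$, where $\Pi_j$ has intensity $\delta N\mu_N$ restricted to $U_j$. For $I\subset\{1,\dots,J\}$, let
$$T_I=\Pi\cup\bigcup_{j\in I}\Pi_j.$$

The likelihood ratio of the law of $T_I$ with respect to that of $\Pi$ has second moment $\exp\{\delta^2N\mu_N(\bigcup_{j\in I}U_j)\}$, which is bounded. So (3), Markov's inequality and the Cauchy–Schwarz inequality give, for every $I$ and every fixed $R'$,
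$$\sum_{x\in T_I\cap B_{R'}}|d_x(T_I)-D|=o_P(K^{3/2}).\tag{5}$$
Also, for fixed $s$ and uniformly in $x\in B_{R'}$,
$$|T_I\cap B(x,s)|=Ds^d+o_P(K),\qquad|\Pi_j\cap B(x,1)|=Mw_j(x)+o_P(\sqrt K).\tag{6}$$
To obtain (6), approximate the balls from inside and outside by cubes of a fine fixed grid, and apply the law of large numbers to each cube.

**Step 1: edges near the origin have bounded length.** Let $s_0=(9\tau)^{1/d}$. We claim that, with probability tending to one, every edge of $G(T_I)$ with an end in $B_{R'}$ has length at most $6s_0$.

Let $x\in T_I\cap B_{R'}$ and $y\in T_I$, with $\rho(x,y)>6s_0$. Take $u$ at distance $2s_0$ from $x$ on a shortest path to $y$, and let $\Gamma=T_I\cap B(u,s_0)$. By (6), $|\Gamma|>8K\tau$. By Lemma 7(a), $\Gamma\cup\{x\}$ lies in one cluster by time $3s_0$. All points of $\Gamma$ have distances from $y$ in $(3s_0,\rho(x,y))$. By Lemma 7(b), the pair $xy$ is rejected, so it is an edge of neither graph.

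**Step 2: the graph is close to a fixed-radius graph.** Call a pair of points of $T_I$ *mismatched* if it is an edge of length greater than one, or a non-edge of length at most one. We claim that only $o_P(K^2)$ mismatched pairs have an end in $B_{R'}$.

Fix $\eta\in(0,1)$ and apply Lemma 8 to the set $T_I\cap B_{R'+6s_0+4}$. By Step 1, this set contains both ends of every edge meeting $B_{R'}$, together with all points within distance two of these ends. Only $O_P(K^{3/2})$ of these edges have no owner.

By (6), the owner of such an edge longer than $1+\eta$ has degree at least $(1+\eta/2)D$. By (5), the degrees of all such points sum to $o_P(K^{3/2})$. Further, by (6), at most $C\eta K^2+o_P(K^2)$ pairs meeting $B_{R'}$ have length in $(1,1+\eta]$, where $C$ does not depend on $\eta$. As $\eta$ is arbitrary, only $o_P(K^2)$ edges meeting $B_{R'}$ are longer than one.

The number of non-neighbors of $x$ within distance one equals
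$$|T_I\cap B(x,1)|-1-d_x(T_I)+\#\{\text{edges at $x$ longer than one}\}.$$
By (5), (6) and the previous paragraph, the sum of this expression over $x\in T_I\cap B_{R'}$ is $o_P(K^2)$. This proves the claim.

**Step 3: the edges lost by the original points.** Given the unmarked set $T_I$, each of its points belongs to $T_I\setminus\Pi$ with probability at most $\delta$. By Step 2, only $o_P(\delta K^2)=o_P(K^{3/2})$ mismatched pairs meeting $B_{R'}$ involve an added point.

Let $H_I$ be the subgraph of $G(T_I)$ induced on $\Pi$. Subtracting the edges to added points from the degrees in (5), and using (6), we get
$$\sum_{x\in\Pi\cap B_{R'}}\Big|\deg_{H_I}(x)-D+M\sum_{j\in I}w_j(x)\Big|=o_P(K^{3/2}).$$
By Lemma 6(b), $H_I$ decreases as $I$ increases. For $j\notin I$, the set of lost edges $E_{I,j}=H_I\setminus H_{I\cup\{j\}}$ therefore satisfies
$$\sum_{x\in\Pi\cap B_{R'}}\big|\deg_{E_{I,j}}(x)-Mw_j(x)\big|=o_P(K^{3/2}).\tag{7}$$

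### 5.4 Counting the lost edges

Let $A=\Pi\cap B_{R+1}$ and $A_0=A\setminus B_{R-1}$. Then $|A|=(1+o_P(1))D(R+1)^d$, and $|A_0|\le\varepsilon|A|$ with probability tending to one. From now on ownership is relative to $A$.

We write $\mathrm{Err}$ for any nonnegative quantity that is at most $CK^{3/2}$ with probability tending to one, where $C$ may depend on $R$ and $J$ but **not on $\theta$**. For each fixed $\theta$, a term that is $o_P(K^{3/2})$ is of this kind.

Let $E_j$ consist of the edges of $E_{\emptyset,j}$ with both ends in $A$. If an edge of $E_{\emptyset,j}$ leaves $A$, its outer end $y$ has $w_j(y)=0$ and, by Step 1, lies in a fixed ball. By (7) there are $o_P(K^{3/2})$ such edges. Hence
$$\sum_{j=1}^J\sum_{x\in A}\big|\deg_{E_j}(x)-Mw_j(x)\big|=o_P(K^{3/2}).\tag{8}$$

For an edge $e=xy$ of $H_\emptyset$ inside $A$, let
$$I(e)=\{j:w_j(x)w_j(y)=0\}.$$
Call $e$ *good* if it is still an edge of $G(T_{I(e)})$ and has an owner in that graph. For each good edge, fix one such owner.

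If $e\notin H_{I(e)}$, then $e\in E_{I,j}$ for some $I$ and some $j\in I(e)$. One end of $e$ then has $w_j=0$, so by (7) there are $o_P(K^{3/2})$ such edges. By Lemma 8, applied to each of the $2^J$ graphs, at most $2^J\sqrt K|A|$ further edges lack an owner. So the number of edges that are not good is $\mathrm{Err}$.

Call an edge *long* if its length is at least $1-h$, and *short* otherwise. For each $j$ and each good edge $e\in E_j$, distribute one unit of charge:

- if $e$ is long, give the unit to its fixed owner;
- if $e$ is short, give half of it to each end.

By (8), the total charge is at least
$$\tfrac12M\sum_{x\in A}w(x)-\mathrm{Err}.\tag{9}$$

**Few points receive charge from long edges.** Let $A_1$ be the set of points that do. Fix $x\in A_1$, and let $e=xy$ be the longest edge that charges $x$. Then $e$ is long, and $x$ owns it in $G(T_{I(e)})$.

Suppose that $j\in I(e)$ and that an edge $xx'\in E_j$ charges $x$. Since $H_{I(e)}\subset H_{\{j\}}$, the pair $xx'$ is not an edge of $G(T_{I(e)})$. It is therefore different from $e$, and so it is shorter than $e$. By the definition of ownership, there are fewer than $\sqrt K$ such points $x'$. Hence the charge of $x$ is at most
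$$J\sqrt K+\sum_{j\notin I(e)}\deg_{E_j}(x).$$

If $j\notin I(e)$, then $w_j(y)>0$, so $U_j$ lies within norm distance $1+h$ of $y$. Also $\|x-y\|\ge1-2h$ for large $N$. Thus (4) gives $\sum_{j\notin I(e)}w_j(x)\le\frac12-\gamma$. Using (8), we conclude that
$$\text{the total charge of }A_1\ \le\ (\tfrac12-\gamma)M|A_1|+\mathrm{Err}.\tag{10}$$

Points outside $A_1$ receive only half units, so their total charge is at most $\frac12M\sum_{x\in A\setminus A_1}w(x)+\mathrm{Err}$. Comparing with (9), and using $w=1$ on $A\setminus A_0$, we obtain
$$\gamma|A_1|\le\tfrac12|A_0|+\mathrm{Err}/M.\tag{11}$$

**Most points lose many short edges.** Let $A_2$ be the set of points of $A$ that meet at least $\sqrt K$ distinct short edges of $\bigcup_jE_j$. Consider the sum $\sum_j\sum_{x\in A\setminus A_2}\deg_{E_j}(x)$.

Short edges contribute at most $J\sqrt K|A|$ to this sum, and edges that are not good contribute $\mathrm{Err}$. Good long edges contribute at most twice the charge of $A_1$, which by (10) is at most $M|A_1|+\mathrm{Err}$. On the other hand, by (8) the sum is at least $M(|A\setminus A_2|-|A_0|)-\mathrm{Err}$. Hence
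$$|A\setminus A_2|\le|A_0|+|A_1|+\mathrm{Err}/M.\tag{12}$$

Since $M\ge\theta\sqrt K$, we can now fix $\theta$ so large that the terms $\mathrm{Err}/M$ in (11) and (12) are at most $\varepsilon|A|$ with probability tending to one. Then $|A_1|\le2\varepsilon|A|/\gamma$ and
$$|A\setminus A_2|\le3\varepsilon|A|/\gamma.$$

**The contradiction.** Consider $G(T_I)$ for $I=\{1,\dots,J\}$. No edge of $\bigcup_jE_j$ belongs to this graph, so no point of $A_2$ owns a long edge in it. By Lemma 8 and Theorem 2, the number of its long edges inside $A$ is at most
$$\sqrt K|A|+4K\tau|A\setminus A_2|\le(0.12\,h+o(1))K|A|.$$

By (6), however, each point of $A\setminus A_0$ has at least $(h-o_P(1))K$ points of $A$ at distances in $[1-h,1]$. By Step 2, all but $o_P(K^2)$ of these pairs are edges. So the number of long edges inside $A$ is at least
$$\big(\tfrac12(1-\varepsilon)h-o_P(1)\big)K|A|.$$
The two bounds are incompatible. This proves (2), and with it Theorem 3. ∎

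## 6. Proofs of Theorems 1 and 4

### 6.1 From the graph to the limiting distribution

Let $\mathbf A$ be the adjacency matrix of $G$. We center it as in Székely and Rizzo (2014). Put
$$a_i=\frac{|G_i|}{N-2}-\frac{|G|}{(N-1)(N-2)},\qquad\tilde{\mathbf A}_{ij}=\mathbf A_{ij}-a_i-a_j\quad(i\ne j),\qquad\tilde{\mathbf A}_{ii}=0.$$
For $N\ge4$ we have $|a_i|\le2$ and $\sum_ia_i=|G|/(N-1)$, and the rows of $\tilde{\mathbf A}$ sum to zero. Consequently
$$\sigma^2:=\sum_{i<j}\tilde{\mathbf A}_{ij}^2=|G|-\frac{\sum_i|G_i|^2}{N-2}+\frac{2|G|^2}{(N-1)(N-2)},\qquad\|\mathbf A-\tilde{\mathbf A}\|_F^2=2(|G|-\sigma^2).\tag{13}$$

Let $W=\tilde{\mathbf A}/\sigma$, and define
$$Q_2(x)=\sum_{i<j}W_{ij}x_ix_j,\qquad Q_1(x)=V_G^{-1/2}\sum_i\tilde d_ix_i.$$
Neither polynomial changes when a constant is added to all coordinates. If $x$ is the indicator vector of the first sample, substituting $\mathbf A_{ij}=\tilde{\mathbf A}_{ij}+a_i+a_j$ gives
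$$R_w=\sigma Q_2(x)+\frac{(m-1)(n-1)}{(N-1)(N-2)}|G|,\qquad R_1-R_2=\sqrt{V_G}\,Q_1(x)+\frac{m-n}N|G|.\tag{14}$$

The next lemma is a permutation version of a known spectral criterion for independent labels; see Bhattacharya et al. (2022). Here $\|W\|$ is the operator norm.

**Lemma 9.** *Consider a deterministic sequence of graphs with $\sigma>0$, in the usual limit regime.*

*(a) If $\|W\|\to0$, then $Z_w\xrightarrow{\mathcal D}N(0,1)$. If also $V_G>0$ and $\max_i\tilde d_i^{\,2}/V_G\to0$, then $(Z_w,Z_{\rm diff})\xrightarrow{\mathcal D}N(0,I_2)$.*

*(b) For each $c>0$ there is $t>0$ with the following property. If $\|W\|\ge c$ and $\max_i\sum_jW_{ij}^2\to0$, then $\mathsf P_{\rm P}(Z_w^2\ge t)\ge2e^{-t/2}$ for all large $N$.*

*Proof.* We use the coupling of Hájek (1960). Order the nodes uniformly at random, and let $x^{(k)}$ be the indicator vector of the first $k$. Because $W$ has zero row sums,
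$$\mathsf EQ_2(x^{(k)})^2=\frac{k(k-1)(N-k)(N-k-1)}{N(N-1)(N-2)(N-3)}.$$
For $2\le k\le l$ we also have
$$\mathsf E\big[Q_2(x^{(k)})\mid x^{(l)}\big]=\frac{k(k-1)}{l(l-1)}Q_2(x^{(l)}).$$
Thus $Q_2(x^{(k)})-Q_2(x^{(l)})\to0$ in $L^2$ whenever $k/N\to p$ and $l/N\to p$. The same holds for $Q_1$, for which the corresponding quantities are $k(N-k)/\{N(N-1)\}$ and $(k/l)Q_1(x^{(l)})$.

Compare $x^{(m)}$ with $x^{(l)}$, where $l$ is an independent binomial variable with parameters $N$ and $m/N$. The coordinates of $x^{(l)}$ are independent Bernoulli variables. Let $\zeta$ be the vector of their standardizations. By (14),
$$Z_w=Q_2(\zeta)+o_P(1),\qquad Z_{\rm diff}=Q_1(\zeta)+o_P(1).$$

We now use the invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). It concerns multilinear polynomials of bounded degree and unit variance, in independent standardized variables with bounded third absolute moments. Suppose that the sum of the squared coefficients of the monomials containing any one variable tends to zero, uniformly over the variables. Then replacing the variables by independent standard normals $g_i$ changes the distribution function by $o(1)$, uniformly.

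We apply it to $c_1Q_2+c_2Q_1$ with $c_1^2+c_2^2=1$, taking $c_2=0$ for the statements about $Z_w$ alone. Its hypothesis holds in (b) by assumption, and in (a) because $\sum_jW_{ij}^2\le\|W\|^2$.

The matrix $W$ has trace zero, and its eigenvalues satisfy $\sum_k\lambda_k^2=2$. After a rotation of $g$,
$$Q_2(g)=\tfrac12\sum_k\lambda_k(g_k^2-1),\qquad Q_1(g)=\sum_kb_kg_k,\qquad\sum_kb_k^2=1.$$
The logarithm of their joint characteristic function at $(s,u)$ is
$$-\frac12\sum_k\Big\{\log(1-\mathrm is\lambda_k)+\mathrm is\lambda_k+\frac{u^2b_k^2}{1-\mathrm is\lambda_k}\Big\}.$$
It tends to $-(s^2+u^2)/2$ if $\max_k|\lambda_k|\to0$. This proves (a).

For (b), say $|\lambda_1|\ge c$. The terms of $Q_2(g)$ with $k\ge2$ have total variance at most one. By Chebyshev's inequality and independence,
$$\mathsf P\big(|Q_2(g)|\ge\sqrt t+1\big)\ge\tfrac34\,\mathsf P\big(c(g_1^2-1)/2\ge\sqrt t+3\big)\ge e^{-C\sqrt t}\qquad(t\ge1),$$
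where $C$ depends only on $c$. For large $t$ the right side exceeds $3e^{-t/2}$. ∎

### 6.2 The positive results

**Proof of Theorem 4(i).** This argument works in any metric space. Let $\Delta\le4K\tau=o(N)$ be the maximum degree. Since $\sum_i|G_i|^2\le2\Delta|G|$, equation (13) gives
$$\sigma^2\sim|G|\ge KN/2,\qquad\|\mathbf A-\tilde{\mathbf A}\|=o(\sigma).$$
By the orientation in Lemma 6(a), $\mathbf A=\mathbf B+\mathbf B^{\mathsf T}$, where $\mathbf B$ is nonnegative with row sums at most $K$ and column sums at most $\Delta$. Hence $\|\mathbf A\|\le2\sqrt{K\Delta}=o(\sigma)$. So $\|W\|\to0$, and Lemma 9(a) applies. ∎

**Proof of Theorem 1(i).** Here $\tau$ is fixed, so the preceding proof bounds $\|W\|$ by a deterministic sequence that tends to zero. By Theorems 2 and 3, with probability tending to one,
$$\frac{\max_i\tilde d_i^{\,2}}{V_G}\le\frac{16\tau^2K^2}{cNK}\to0.$$
Lemma 9(a) applies to every deterministic sequence of graphs with these two bounds. Its conclusion is therefore uniform over such graphs, which proves the assertion. ∎

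### 6.3 The converse results

In both cases we show that $\|\tilde{\mathbf A}\|\ge c\sqrt{KN}$ for some constant $c>0$. This is enough. Indeed, $\|\tilde{\mathbf A}\|^2/2\le\sigma^2\le KN$, so $\|W\|\ge c$. The entries of $\tilde{\mathbf A}$ are bounded, so $\sum_jW_{ij}^2=O(1/K)\to0$ uniformly in $i$. Lemma 9(b) then applies.

**Proof of Theorem 1(ii).** Let $\eta=(1-2\kappa)/10$. The measure $\mu=pF_X+(1-p)F_Y$ has no atoms. We can therefore find finitely many disjoint Borel sets $U_1,\dots,U_J$, each of positive measure and with total measure above $1-\eta$, such that each $U_j$ lies in a ball $B(z_j,s_j)$ with $\mu(B(z_j,3s_j))<\kappa$.

With probability tending to one, each $B(z_j,3s_j)$ contains at most $K$ observations. The observations in $U_j$ then form a clique of the $K$-NNG, and hence of $G$. Let $v_j$ be their indicator vector. Then
$$\frac{v_j^{\mathsf T}\tilde{\mathbf A}v_j}{v_j^{\mathsf T}v_j}=\sum_{i:\,(v_j)_i=1}(1-2a_i)+O(1).$$
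Sum over $j$, and use $|1-2a_i|\le5$ and $\sum_ia_i\le KN/(N-1)$. With probability tending to one,
$$J\|\tilde{\mathbf A}\|\ge(1-2\kappa-5\eta-o(1))N.$$
This is the required bound. The last statement of Theorem 1 follows by passing to subsequences, since $S\ge Z_w^2$. ∎

**Proof of Theorem 4(ii).** Choose $\min\{\tau_N,\lfloor N/(2K)\rfloor\}$ unit vectors at mutual distances greater than one. Place the points in sufficiently tight clumps, with distinct distances, as follows:

- a set $C_0$ of $K$ points near the origin;
- a set $C_1$ with $\lfloor K/2\rfloor$ points near each of the unit vectors;
- the set $C_2$ of the remaining points near one vector of norm ten.

Then $|C_1|\asymp N$, and $|C_2|\ge N/2$ for large $N$.

Every point of $C_1$ has at least $K/2$ of its $K$ nearest neighbors in $C_0$. No two points of $C_2$ are spread around a point of $C_0$. By (1), each point of $C_0$ therefore has at most $4K$ neighbors in $C_2$.

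Let $u=\mathbf 1_{C_0}$ and $v=\mathbf 1_{C_1}/|C_1|-\mathbf 1_{C_2}/|C_2|$. The two vectors have disjoint supports, and the coordinates of $v$ sum to zero. Hence
$$u^{\mathsf T}\tilde{\mathbf A}v=u^{\mathsf T}\mathbf Av-\frac K{N-2}\sum_i|G_i|v_i\ge\frac K2-O(K^2/N).$$
Since $K=o(N)$ and $\|u\|_2\|v\|_2=O(\sqrt{K/N})$, we get $\|\tilde{\mathbf A}\|\ge c\sqrt{KN}$. ∎
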